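# The Competitive Ratio of Online Capital Investment for Every Catalogue of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online capital investment, machines with positive capital and production costs appear over time, and an unknown number of units must be produced. The competitive ratio is constant in the convex case and unbounded in general. We determine how it depends on the *catalogue*, that is, the set of cost pairs that may appear. To every catalogue we assign a combinatorial *rank* $r$, and we show that (1) the optimal deterministic ratio is $\Theta(r)$; (2) the optimal randomized ratio against an oblivious adversary is $\ln r\pm O(\ln\ln(r+2))$ (Theorem 5.4); (3) both upper bounds are attained by algorithms that do not know the catalogue (Theorems 4.5 and 4.6). All hidden constants are absolute. Thus a catalogue admits a finite ratio exactly when its rank is finite, and its randomized ratio is always the natural logarithm of its deterministic ratio up to a lower-order term.

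**KEYWORDS:** Capital Investment, Online Algorithms, Competitive Ratio, Randomized Algorithms, Universal Optimality

## 1 Introduction

### 1.1 Background and Motivation

Azar, et al. [2] introduced the following problem. A manufacturer receives requests for a product one at a time. A machine costs $c$ to buy and $p$ for each unit it produces. New machines reach the market as time passes, and neither the future machines nor the number of requests is known.

The problem is *convex* if a lower production cost never comes with a lower capital cost. For this case, Azar, et al. gave a $(4+2\sqrt2)$-competitive algorithm. Itoh [6] proved that their analysis is tight. He also introduced the *$\gamma$-restricted* case, in which $c/p\ge\gamma$ for all machines, and obtained the ratio $5+4/(\gamma-4)$ for convex inputs with $\gamma\ge6$. When all machines are present from the start, the optimal ratio is $4$ for deterministic algorithms [5, 8] and $e$ for randomized ones [3, 7].

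Without convexity, Azar, et al. proved the deterministic bounds
$$O(\min\{\log C,\log\log P,\log M\})\quad\text{and}\quad\Omega\Big(\min\Big\{\log C,\frac{\log\log P}{\log\log\log P},\frac{\log M}{\log\log M}\Big\}\Big).$$
Here $M$ is the number of machines, and $C$ and $P$ are the ratios of the extreme capital costs and of the extreme production costs.

Convexity and the $\gamma$-restriction are both conditions on the set of pairs $(c,p)$ that the market may offer. We call such a set a *catalogue*. The bounds above do not say which catalogues are hard: a convex catalogue is easy although $C$, $P$ and $M$ may be arbitrarily large. This leaves three questions. Which catalogues admit a constant ratio? What is the ratio of a given catalogue? How much does it help to know the catalogue, or to randomize?

### 1.2 Main Results

We define the *rank* $r$ of a catalogue through the tallest tree of a certain kind that can be formed from its members (Definition 2.2). For a finite catalogue it is computable in polynomial time. We show the following for every catalogue.

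1. One deterministic algorithm, which does not know the catalogue, is $O(r)$-competitive (Theorem 4.5). No deterministic algorithm has ratio below $r/8$, even if it knows the catalogue (Theorem 5.2).
2. One randomized algorithm, which does not know the catalogue, has ratio $\ln r+O(\ln\ln(r+2))$ against an oblivious adversary (Theorem 4.6). No randomized algorithm has ratio below $\ln r-O(\ln\ln(r+2))$, even if it knows the catalogue (Theorem 5.3).

Convex catalogues have rank at most $2$. In Section 6 we derive tight bounds for several other restrictions. For example, the worst-case ratio for a market of $k$ vendors, each with a convex catalogue, is $\Theta(k)$ deterministically and $(1+o(1))\ln k$ with randomization. We also find that the nonconvex upper bound of [2] is optimal, even in the $\gamma$-restricted case. Our constants are large and do not improve those known for the convex case.

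The closest techniques come from the parking permit problem. For $K$ permit types, Meyerson [9] proved the worst-case ratios $\Theta(K)$ and $\Theta(\log K)$. Coester and Turoczy [4] sharpened these to $K$ and $\ln K+\ln\ln K+O(1)$. Naor, Umboh and Williamson [10] gave tight bounds in terms of the number of days and for online interval covering. Our lower bounds adapt the adversaries of these papers to nonuniform trees and to production costs. Our algorithm combines the usual grouping of prices into powers of two [2, 10] with the multiplicative updates of Alon, et al. [1].

Those results concern the worst input of a given size. To treat each catalogue separately we need a converse: whenever the algorithm does badly, the machines it has seen can be rearranged into an input on which every algorithm does badly. This is the role of the packing bound (Lemma 3.2), our main new tool.

## 2 Preliminaries

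A sequence $\sigma$ consists of one request at each time $t=1,\dots,T$ and finitely many machines. A machine $m$ has an arrival time, a capital cost $c(m)>0$ and a production cost $p(m)>0$. At least one machine arrives at time $1$, and a machine stays available once it has arrived. At time $t$, an online algorithm learns the new arrivals, may buy available machines, and produces one unit on a machine it owns. It does not know $T$. We write $\mathrm{ON}(\sigma)$ for its total cost and $\mathrm{OPT}(\sigma)$ for the offline optimum.

The *type* of $m$ is $(c(m),p(m))$. A *catalogue* $\mathcal M$ is a nonempty, possibly infinite, set of types. Let $\Sigma(\mathcal M)$ be the set of sequences whose machines have types in $\mathcal M$.

**Definition 2.1:** An algorithm ON is *$\rho$-competitive on $\mathcal M$* if $\mathbb E[\mathrm{ON}(\sigma)]\le\rho\cdot\mathrm{OPT}(\sigma)$ for every $\sigma\in\Sigma(\mathcal M)$. The infimum of such $\rho$ is denoted by $D(\mathcal M)$ for deterministic algorithms and by $R(\mathcal M)$ for randomized ones. In these infima the algorithm may depend on $\mathcal M$.

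**Definition 2.2:** A *tower of height $h$* in $\mathcal M$ is a finite ordered rooted tree whose nodes are types in $\mathcal M$, whose leaves all have depth $h$, and which satisfies the following.

- (T1) $c(v)\ge p(v)$ for every node $v$.
- (T2) In postorder, each production cost is at most half of the preceding one.
- (T3) The children of an internal node $v$ have capital cost at most $c(v)/2$ each and at least $2c(v)$ in total.

The *rank* $r(\mathcal M)$ is one plus the supremum of the heights of towers in $\mathcal M$. It is $1$ if there is no tower.

Every node counts as its own ancestor. We write $\log$ for $\log_2$ and $z^+$ for $\max\{z,0\}$. Let $b(m)$ and $q(m)$ be $c(m)$ and $p(m)$ rounded down to integral powers of two. For a set $S$ of machines, let $b(S)=\sum_{m\in S}b(m)$.

## 3 Packing Bound for a Catalogue

Let $\Lambda=256$. For an interval $J=(x-\ell,x]$, let $J^*=(x-\Lambda\ell,x]$. We use the following standard fact.

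(F) Every finite family of intervals has a disjoint subfamily that covers at least half of the measure of its union.

Indeed, take a minimal subfamily with the same union, order it from left to right, and keep either the odd or the even members.

**Lemma 3.1:** *Let $\mathcal J$ be a finite family of intervals of the form $(x-\ell,x]$ in which any two lengths are equal or differ by a factor of at least $\Lambda$. Suppose that all the intervals $J^*$ lie in an interval $Z$. Suppose also that, for each $J\in\mathcal J$, the shorter members of $\mathcal J$ contained in $J^*$ cover measure at most $8|J|$. Then*
$$\sum_{\ell}\Big|\bigcup_{J\in\mathcal J,\ |J|=\ell}J^*\Big|\le60|Z|.$$

This estimate resembles the Carleson packing conditions of harmonic analysis. Appendix A proves it by a second moment argument. We use it to extract towers from densely placed machines. Let $\kappa=4000$.

**Lemma 3.2:** *Let $S$ be a finite set of machines with types in a catalogue of finite rank $r$, and let $A>0$. Give each $m\in S$ a position $x(m)=\xi(q(m))$, where $\xi$ is nonincreasing. Suppose that*

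1. *$q(m)\le A$ and $b(m)\le x(m)\le A$ for all $m\in S$;*
2. *distinct machines with the same value $b$ have positions at least $b$ apart.*

*Then $b(S)\le\kappa rA$.*

*Proof:* We first thin out $S$. Machines with a common position have distinct values of $b$. At each position keep only the one with the largest value. This retains at least half of $b(S)$. Positions are now distinct, so $q$ strictly decreases as the position increases.

A machine with $c(m)<p(m)$ has $b(m)\le q(m)\le A$. Since the values of $q$ are distinct powers of two, such machines contribute at most $2A$. Discard them.

Divide the remaining machines into 16 groups according to $\log q\bmod2$ and $\log b\bmod8$. It suffices to prove $b(U)\le121rA$ for each group $U$, since $2(2+16\cdot121r)\le\kappa r$. Within $U$, unequal values of $b$ differ by a factor of at least $\Lambda$, and
$$x(m)<x(m')\quad\text{implies}\quad p(m)\ge4q(m')>2p(m').\tag{1}$$

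Let $J_k(m)=(x(m)-\Lambda^kb(m),\,x(m)]$, so that $J_k(m)^*=J_{k+1}(m)$. For a fixed value of $b$, the intervals $J_0(m)$ are disjoint subsets of $(0,A]$. Hence each value contributes at most $A$ to $b(U)$. At most $r$ values lie in $(A/\Lambda^r,A]$, and together they contribute at most $rA$. Let $U_0$ consist of the machines of $U$ with $b(m)\le A/\Lambda^r$.

Given $U_k$, let $U_{k+1}$ consist of those $m\in U_k$ for which the intervals
$$J_k(m')\quad\text{with}\quad m'\in U_k,\quad b(m')<b(m),\quad J_k(m')\subseteq J_{k+1}(m)\tag{2}$$
cover measure greater than $8\Lambda^kb(m)$.

We claim that each $m\in U_k$ is the root of a tower of height $k$ formed by machines of $U$ with positions in $J_k(m)$. This is clear for $k=0$. Let $m\in U_{k+1}$. By (F), there are disjoint intervals $J_k(m_1),\dots,J_k(m_n)$ in (2), listed from left to right, with
$$\sum_ic(m_i)\ge\sum_ib(m_i)\ge4b(m)>2c(m).$$
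Moreover, $c(m_i)<2b(m)/\Lambda\le c(m)/2$. Attach the towers rooted at $m_1,\dots,m_n$ below $m$, in this order. Then (T1) and (T3) hold. The towers occupy disjoint intervals within $J_{k+1}(m)$, and their positions are smaller than $x(m)$. So (1) gives (T2), and the claim follows.

There is no tower of height $r$, so $U_r=\emptyset$. For $0\le k<r$, the family $\{J_k(m):m\in U_k\setminus U_{k+1}\}$ satisfies Lemma 3.1 with $Z=(-A,A]$. Since $J_0(m)\subseteq J_k(m)^*$, and the intervals $J_0(m)$ of equal length are disjoint, we obtain $b(U_k\setminus U_{k+1})\le120A$. Therefore $b(U)\le rA+120rA$. ∎

## 4 Competitive Ratio of the Algorithm SEED

### 4.1 The Algorithm SEED

The algorithm uses positive integers $L_1\le L_2\le\cdots$, where $L_t$ is chosen at time $t$. It maintains a *clock* $x$, initially $0$, and a nondecreasing *weight* $y(m)$ for each available machine.

At any moment, let $Q$ be the least power of two such that the machines with $q(m)\le Q$ have total weight at least $1$. Let $Q=\infty$ if there is none. Thus $Q$ never increases. An available machine is *live* if $q(m)<Q$. The live machines have total weight less than $1$.

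Order the machines by increasing production cost, breaking ties by order of arrival. Write $m'\prec m$ for this order.

**The Online Algorithm SEED** (at time $t$):

**Step 1:** For each new machine $m$, set $y(m)=0$ and $a(m)=x$, and declare $m$ *waiting*. Set $\alpha_t=0$.

**Step 2:** While $\alpha_t<L_tQ$, do the following.

- **Step 2-1:** If a live waiting machine $m$ has $x=a(m)+b(m)$, then $m$ *fires*. Divide $[b(m),2b(m))$ into $L_t$ equal intervals. For each of them, consider the available machines whose capital cost lies in it. If there are any, add $e^{1-L_t}$ to the weight of the first one in the order $\prec$. All available machines $m'$ with $b(m')=b(m)$ stop waiting.
- **Step 2-2:** Otherwise, increase $x$ and $\alpha_t$ continuously at rate $1$, and increase the weight of every live machine $m$ at rate $y(m)/c(m)$.

**Step 3:** Define the probability distribution
$$\mu_t(m)=\min\Big\{y(m),\ \Big(1-\sum_{m'\prec m}y(m')\Big)^+\Big\},$$
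with $\mu_0=0$. If $t>1$, keep the current machine $m$ with probability $\min\{1,\mu_t(m)/\mu_{t-1}(m)\}$. If it is not kept, or if $t=1$, draw a new current machine $m'$ with probability proportional to $(\mu_t(m')-\mu_{t-1}(m'))^+$, and buy it unless it is already owned. Produce the unit on the current machine.

Steps 1 and 2 use no randomness. For a run on $\sigma$, let $L=L_T$, let $A=\sum_t\alpha_t$ be the final value of the clock, and let $F$ be the set of machines that fire.

**Lemma 4.1:** *A machine $m$ is live only while $x\le a(m)+b(m)+Lc(m)$.*

*Proof:* Suppose that $m$ is live at a clock value greater than $a(m)+b(m)$. Then it stopped waiting in a firing at some clock value $s\le a(m)+b(m)$, with some parameter $L'\le L$. That firing added $e^{1-L'}$ to the weight of a machine $m'$ with $p(m')\le p(m)$ and $c(m')\le(1+1/L')c(m)$.

As long as $m$ is live, so is $m'$. Hence
$$1>y(m')\ge e^{1-L'}e^{(x-s)/c(m')}.$$
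This gives $x-s<(L'-1)c(m')\le L'c(m)$. ∎

In particular, $Q$ becomes finite at time $1$. So Step 2 always terminates, and $\mu_t$ has total mass $1$.

**Lemma 4.2:** $A\le(L+1)\,\mathrm{OPT}(\sigma)$.

*Proof:* Let $m_t$ be the machine used by the optimum at time $t$. Whenever Step 2 is running with $\alpha_t\ge Lp(m_t)$, we have $q(m_t)\le\alpha_t/L<Q$, so $m_t$ is live. Thus $\alpha_t$ is at most $Lp(m_t)$ plus the amount by which the clock advances at time $t$ while $m_t$ is live.

Sum over $t$. By Lemma 4.1, the latter amounts total at most $(L+1)c(m)$ for each machine $m$ bought by the optimum. ∎

**Lemma 4.3:** *If $\sigma\in\Sigma(\mathcal M)$ and $r=r(\mathcal M)$ is finite, then $b(F)\le4\kappa LrA$.*

*Proof:* A machine $m\in F$ fires at the clock value $s(m)=a(m)+b(m)$. The next machine with the same value $b$ to fire must arrive after this firing. So firings with the same value $b$ are at least $b$ apart on the clock.

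At time $1$, there is at most one firing for each value $b\le A$. These firings contribute at most $2A$. Let $F'$ be the set of machines that fire later. Each $m\in F'$ is live after time $1$, so $q(m)\le\alpha_1\le A$.

Let $\xi(q)$ be the clock value at which $Q\le q$ first holds, or $A$ if it never holds. The function $\xi$ is nonincreasing. Put $x(m)=\xi(q(m))$. A machine is live when it fires, so Lemma 4.1 gives
$$b(m)\le s(m)\le x(m)\le s(m)+2Lb(m).\tag{3}$$

For each value $b$, number the machines of $F'$ with that value in firing order. Divide $F'$ into $2L+1$ sets according to this number modulo $2L+1$. In each set, firings with the same value $b$ are at least $(2L+1)b$ apart. By (3), their positions are at least $b$ apart. Lemma 3.2 therefore applies to each set, and
$$b(F)\le2A+(2L+1)\kappa rA\le4\kappa LrA.\qquad∎$$

For $m\in F$, let $L(m)$ be the parameter in use when $m$ fires.

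**Lemma 4.4:**
$$\mathbb E[\mathrm{SEED}(\sigma)]\le A+\sum_{m\in F}2b(m)L(m)e^{1-L(m)}+\sum_t\frac{2\alpha_t}{L_t}.\tag{4}$$

*Proof:* By induction, the current machine at time $t$ has distribution $\mu_t$, and $m$ is drawn at time $t$ with probability $(\mu_t(m)-\mu_{t-1}(m))^+$. Since all weights are nondecreasing, this probability is at most the increase of $y(m)$ at time $t$. So the expected capital cost is at most the final value of $\sum_mc(m)y(m)$.

In Step 2-2, this sum grows at a rate equal to the total weight of the live machines, which is below $1$. The firing of $m$ increases it by at most $2b(m)L(m)e^{1-L(m)}$. This accounts for the first two terms of (4).

Finally, $\mu_t$ is supported on machines with $q(m)\le Q$. Hence the production cost at time $t$ is less than $2Q\le2\alpha_t/L_t$. ∎

### 4.2 Upper Bounds for the Competitive Ratio

**Theorem 4.5:** *With $L_t=1$ for all $t$, the algorithm SEED is deterministic and is $(6+16\kappa r)$-competitive on every catalogue of finite rank $r$.*

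*Proof:* Firings increase weights by $1$, so live machines have weight $0$ and Step 2-2 changes no weight. Thus all weights are integers, and each $\mu_t$ is concentrated on one machine. By Lemmas 4.2–4.4,
$$\mathrm{SEED}(\sigma)\le3A+2b(F)\le(3+8\kappa r)A\le(6+16\kappa r)\,\mathrm{OPT}(\sigma).\qquad∎$$

For the randomized version, let $r_t$ be the rank of the set of types that have arrived by time $t$. Appendix B shows how to compute it.

**Theorem 4.6:** *Let $L_t$ be the least integer $\ell\ge5$ with $e^\ell\ge r_t\ell^5$. Then the algorithm SEED is $(\ln r+O(\ln\ln(r+2)))$-competitive on every catalogue of finite rank $r$.*

*Proof:* The sequence $L_t$ is nondecreasing, and $L\le\ln r+O(\ln\ln(r+2))$. By Lemma 4.2, the first term of (4) is at most $(L+1)\mathrm{OPT}(\sigma)$.

Let $\sigma_\ell$ be the prefix of $\sigma$ consisting of the times with $L_t\le\ell$. Let $A_\ell$ be the clock value at its end, with $A_\ell=0$ if it is empty. Lemma 4.2, applied to $\sigma_\ell$, gives $A_\ell\le(\ell+1)\mathrm{OPT}(\sigma)$.

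If the parameter $\ell$ is ever used, then the types in $\sigma_\ell$ have rank at most $e^\ell/\ell^5$. By Lemma 4.3 applied to $\sigma_\ell$, the firings with parameter $\ell$ contribute at most
$$2\ell e^{1-\ell}\cdot4\kappa\ell\,\frac{e^\ell}{\ell^5}\,A_\ell\le\frac{8e\kappa(\ell+1)}{\ell^3}\,\mathrm{OPT}(\sigma)$$
to the second term of (4). The sum over $\ell$ is $O(1)\cdot\mathrm{OPT}(\sigma)$.

The third term of (4) equals
$$\sum_{\ell=5}^L\frac{2(A_\ell-A_{\ell-1})}{\ell}=\frac{2A_L}{L}+\sum_{\ell=5}^{L-1}\frac{2A_\ell}{\ell(\ell+1)}\le(4+2\ln L)\,\mathrm{OPT}(\sigma).$$
So the ratio is at most $L+O(\ln L)$. ∎

## 5 General Lower Bounds for a Catalogue

Fix a tower. A nonempty set of its leaves defines a sequence as follows. Take the chosen leaves from left to right, and give each such leaf $z$ a *block* of $\lceil c(z)/(2p(z))\rceil$ requests. At the start of this block, all ancestors of $z$ that are not yet available arrive. A node that arrives at some time is called *open*.

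**Lemma 5.1:** *(a) An algorithm that owns no ancestor of $z$ at the end of the block of $z$ pays at least $c(z)$ for production in that block.*

*(b) An open node $v$ can serve all blocks below it at total cost at most $c(v)+\max_zc(z)$, where $z$ ranges over the leaves in the subtree of $v$.*

*Proof:* During the block of $z$, every available node that is not an ancestor of $z$ precedes $z$ in postorder. Its production cost is therefore at least $2p(z)$, which proves (a).

By (T1), the block of $z$ has at most $c(z)/p(z)$ requests. This proves (b) when $v$ is a leaf. If $v$ is internal, its $i$th leaf $z$ from the right has $p(z)\ge2^ip(v)$. Serving that block with $v$ costs at most $2^{-i}c(z)$, and summing over $i$ proves (b). ∎

### 5.1 Deterministic Algorithms

We use the adversary of [9, 10], which makes a request whenever the algorithm is not covered.

**Theorem 5.2:** *For every catalogue $\mathcal M$, $D(\mathcal M)\ge r(\mathcal M)/8$.*

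*Proof:* Take a tower of height $h$; if there is none, the claim is trivial. Go through its leaves from left to right. Skip a leaf if ON already owns one of its ancestors, and otherwise present its block. Let $\sigma$ be the resulting sequence.

For each presented leaf $z$, mark nodes as follows. If ON buys no ancestor of $z$ during the block, mark $z$. Otherwise, mark the path from $z$ to the highest ancestor $v$ bought during the block. In the first case ON pays at least $c(z)$, by Lemma 5.1(a). In the second case the path has total capital cost at most $2c(v)$, by (T3).

Let $X_k$ and $Y_k$ be the total capital costs of the open and of the marked nodes of height $k$. Then $X_0=Y_0$ and $\sum_kY_k\le2\,\mathrm{ON}(\sigma)$.

Suppose that an open node $v$ has a child $u$ that is not open. When the first leaf below $u$ was skipped, ON owned an ancestor of $v$. It owned none when $v$ arrived. So it bought one during a block below $v$, and $v$ is marked.

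Thus all children of an open unmarked node are open. By (T3), $X_{k-1}\ge2(X_k-Y_k)$, that is, $X_k\le Y_k+X_{k-1}/2$. Summing gives
$$\sum_{k=0}^hX_k\le2\sum_{k=0}^hY_k\le4\,\mathrm{ON}(\sigma).$$
By Lemma 5.1(b), $\mathrm{OPT}(\sigma)\le2X_k$ for every $k$. Hence $\mathrm{ON}(\sigma)\ge(h+1)\mathrm{OPT}(\sigma)/8$. ∎

### 5.2 Randomized Algorithms

We use memoryless stopping, as in [9]. For $\varepsilon=0$, the recursion (8) below is the reciprocal form of the one in [4].

**Theorem 5.3:** *If $\mathcal M$ contains a tower of height $h\ge3$, then $R(\mathcal M)\ge\ln h-3\ln\ln h-O(1)$.*

*Proof:* We may assume that $h$ is large. Put $g=\lceil2\log h\rceil$, $\varepsilon=2^{-g}$ and $n=\lfloor h/g\rfloor$, so that $n\varepsilon\le1/h$. Keep only the nodes at depths $0,g,\dots,ng$. They form a tower of height $n$ in which the children of a node $v$ have capital cost at most $\varepsilon c(v)$ each and at least $c(v)/\varepsilon$ in total. Let $c_0$ be the capital cost of the root.

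Give each internal node $v$ an independent exponential random variable $Z_v$ with mean $1$. The root is open. If $v$ is open and has children $u_1,u_2,\dots$, then $u_i$ is open exactly when $\sum_{j<i}c(u_j)\le Z_vc(v)$. The first child of an open node is always open, so the open nodes are exactly the ancestors of the open leaves. Let $\sigma$ be the sequence defined by the open leaves.

The total capital cost $W_v$ of the open children of an open node $v$ satisfies
$$\min\{Z_v,1/\varepsilon\}\,c(v)\le W_v\le(Z_v+\varepsilon)\,c(v).\tag{5}$$
Its expectation therefore lies between $(1-\varepsilon)c(v)$ and $(1+\varepsilon)c(v)$.

*The online cost.* Fix a deterministic algorithm ON. Let $H$ be the total capital cost of the open leaves. Then $\mathbb E[H]\ge(1-\varepsilon)^nc_0$. Define the *gain* of a purchase of $v$ as the total capital cost of the open leaves in the subtree of $v$ whose blocks have not yet ended. By Lemma 5.1(a),
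$$H\le(\text{production cost of ON})+(\text{sum of the gains}).\tag{6}$$

Suppose that ON buys $v$ during the block of $z$. The gain is zero unless $v$ is an ancestor of $z$. In that case it comes from $z$ itself and from the later children of the internal nodes $w$ on the path from $v$ to $z$.

Let the path leave $w$ through its child $u_i$. The history reveals about $Z_w$ only that $Z_wc(w)\ge\sum_{j<i}c(u_j)$, and it reveals nothing about the variables in the subtrees of later children. By memorylessness and (5), the later open children of $w$ have conditional expected total capital cost at most $(1+\varepsilon)c(w)$. The open leaves in their subtrees thus have conditional expected total capital cost at most $(1+\varepsilon)^nc(w)$.

Summing along the path, the conditional expected gain is at most $(1+\varepsilon)^nc(v)/(1-\varepsilon)$. Taking expectations in (6), we get
$$\mathbb E[\mathrm{ON}(\sigma)]\ge\frac{(1-\varepsilon)^{n+1}}{(1+\varepsilon)^n}\,c_0=(1-O(1/h))\,c_0.\tag{7}$$

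*The offline cost.* Define $\beta_0=2$ and
$$\beta_{k+1}=\beta_k\big(1-e^{-1/\beta_k}+2\varepsilon\big).\tag{8}$$
We claim that, given that a node $v$ of height $k$ is open, the blocks below $v$ can be served by its subtree at expected cost at most $\beta_kc(v)$. For $k=0$, this is Lemma 5.1(b).

For a node $v$ of height $k+1$, condition on $Z_v$. Buying $v$ and using it throughout costs at most $(1+\varepsilon)c(v)$. Serving its open children separately has expected cost at most $\beta_k(Z_v+\varepsilon)c(v)$. The claim follows because
$$\min\{1+\varepsilon,\ \beta_k(Z_v+\varepsilon)\}\le(1+\varepsilon)\min\{1,\beta_kZ_v\}+\varepsilon\beta_k$$
and $\mathbb E[\min\{1,\beta_kZ_v\}]=\beta_k(1-e^{-1/\beta_k})$.

Let $\delta=1/(\ln n-2\ln\ln n)$. If $\beta_k>\delta$ for all $k\le n$, then $e^{-1/\beta_k}\ge(\ln n)^2/n$ for all such $k$. Then (8) gives $\beta_n\le2\exp(2n\varepsilon-(\ln n)^2)<\delta$, a contradiction. So $\beta_k\le\delta$ for some $k\le n$, and
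$$\mathbb E[\mathrm{OPT}(\sigma)]\le\beta_nc_0\le(1+2\varepsilon)^n\delta c_0=(1+O(1/h))\,\delta c_0.\tag{9}$$

By averaging over the random bits, (7) also holds for randomized algorithms. Hence (7) and (9) give $R(\mathcal M)\ge(1-O(1/h))/\delta$. Since $\ln n=\ln h-\ln\ln h-O(1)$, the theorem follows. ∎

Theorems 4.5, 4.6, 5.2 and 5.3 together give our main result.

**Theorem 5.4:** *Let $\mathcal M$ be a catalogue of rank $r$. If $r=\infty$, then $D(\mathcal M)=R(\mathcal M)=\infty$. Otherwise, with absolute constants,*
$$D(\mathcal M)=\Theta(r),\qquad|R(\mathcal M)-\ln r|=O(\ln\ln(r+2)),$$
*and consequently*
$$|R(\mathcal M)-\ln D(\mathcal M)|=O\big(\ln\ln(D(\mathcal M)+2)\big).$$

## 6 Competitive Ratio for the Restricted Cases

For $\theta\ge1$, call a catalogue *$\theta$-convex* if $p'<p$ implies $c'\ge c/\theta$ for all of its types $(c,p)$ and $(c',p')$. Convexity is the case $\theta=1$.

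**Lemma 6.1:** *(a) A $\theta$-convex catalogue has rank less than $3+\log\theta$.*

*(b) $r(\mathcal M_1\cup\dots\cup\mathcal M_k)=O\big(\sum_ir(\mathcal M_i)\big)$.*

*Proof:* (a) Suppose that a tower has height $h\ge2+\log\theta$, and let its root $v$ have children $u_1,\dots,u_n$. A leaf $z$ below $u_{i+1}$ has a lower production cost than $u_i$. Hence
$$c(u_i)\le\theta c(z)\le\theta2^{1-h}c(u_{i+1})\le c(u_{i+1})/2.$$
Then $\sum_ic(u_i)<2c(u_n)\le c(v)$, contrary to (T3).

(b) In the proof of Lemma 4.3, assign each machine to one catalogue $\mathcal M_i$ containing its type, and apply Lemma 3.2 to each catalogue separately. Then Lemma 4.3 and Theorem 4.5 hold on the union with $\sum_ir(\mathcal M_i)$ in place of $r$. Now apply Theorem 5.2 to the union. ∎

**Corollary 6.2:** *For each class of sequences in the table, the optimal competitive ratio is $\Theta(s)$ for deterministic algorithms and $\ln s\pm O(\ln\ln(s+2))$ for randomized algorithms. In the first three rows, this remains true if the sequences must also be $\gamma$-restricted, for any $\gamma\ge1$.*

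| Restriction on the machines | $s$ |
|---|---|
| Cost ratios at most $C$ and $P$, and at most $M$ machines ($C,P,M\ge4$) | $\min\{\log C,\log\log P,\log M\}$ |
| The types form a $\theta$-convex catalogue ($\theta\ge2$) | $\log\theta$ |
| The types lie in a union of $k$ convex catalogues | $k$ |
| $c/p\le\Gamma$ for every machine ($\Gamma\ge4$) | $\log\log\Gamma$ |

*Proof:* Since SEED does not need the catalogue, the upper bounds follow once the types of each sequence in the class have rank $O(s)$. For the second and third rows, this is Lemma 6.1.

For the other rows, take a tower of height $h$ with root $v$ and first leaf $z$. Every internal node has at least four children, so there are at least $4^h$ nodes. By (T1)–(T3),
$$\frac{c(v)}{c(z)}\ge2^h,\qquad\frac{c(v)}{p(v)}\ge\frac{p(z)}{p(v)}\ge2^{4^h-1}.$$
Hence $h=O(s)$.

For the lower bounds, let $h=\max\{0,\lfloor s/2\rfloor-1\}$, and take the complete 4-ary tree of height $h$. It has $N=(4^{h+1}-1)/3$ nodes. Give the nodes of height $j$ capital cost $2^j$, and give the $i$th node in postorder production cost $2^{-i}/\gamma$.

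This is a $\gamma$-restricted tower with cost ratios $2^h$ and $2^{N-1}$. It is $2^h$-convex, and each of its $h+1$ levels is convex. For $\gamma=1$, it also satisfies $c/p\le2^{h+N}$. The sequences of Section 5 use each node at most once, so they belong to the class in question. Since $h+1=\Theta(s)$, the lower bounds follow from Section 5. ∎

## 7 Concluding Remarks

Towers are the only obstruction to a small competitive ratio in online capital investment. Their height determines the deterministic ratio of every catalogue up to a constant factor, and its randomized ratio up to a lower-order additive term. Within these margins, advance knowledge of the catalogue is of no help. The following problems remain open.

1. Determine the smallest factor that a deterministic algorithm must lose, relative to $D(\mathcal M)$, because it does not know $\mathcal M$.
2. Find a combinatorial parameter that determines $R(\mathcal M)$ up to an additive constant.
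3. Extend the characterization to machines that make several products, each with its own production cost.

## A Proof of Lemma 3.1

The hypotheses pass to subfamilies. Apply (F) separately to the intervals $J^*$ of each length. It then suffices to prove $\sum_J|J^*|\le30|Z|$ for a nonempty family in which the intervals $J^*$ of equal length are disjoint. Define
$$K=\max_{I\in\mathcal J}\frac1{|I^*|}\sum_{J^*\subseteq I^*}|J^*|.$$

We first show that every interval $Y$ satisfies
$$\sum_{J^*\subseteq Y}|J^*|\le2K|Y|.\tag{10}$$
Consider the intervals $J^*\subseteq Y$ that are maximal under inclusion. Two of equal length are disjoint. If two have different lengths, the shorter one is not contained in the longer and has at most $1/\Lambda$ of its length, so it misses the middle half of the longer. Hence the middle halves of the maximal intervals are disjoint, and these intervals have total length at most $2|Y|$. The definition of $K$ now gives (10).

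It remains to show $K\le15$. Let $I$ attain the maximum. Let $\mathcal F$ consist of the members $J\ne I$ with $J^*\subseteq I^*$, and put $f=\sum_{J\in\mathcal F}\mathbf 1_J$. Every member of $\mathcal F$ is shorter than $I$ and lies in $I^*$. Therefore
$$\int f=(K-1)|I|,\qquad|\{f>0\}|\le8|I|.$$

Suppose that $J'$ is shorter than $J$ and meets $J$. Then $|(J')^*|\le|J|$, so $(J')^*$ lies in the interval of length $3|J|$ concentric with $J$. By (10), the total length of all such $J'$ is at most $6K|J|/\Lambda$. Distinct members of equal length are disjoint. Hence
$$\int f^2\le\sum_{J\in\mathcal F}\Big(|J|+2\cdot\frac{6K|J|}{\Lambda}\Big)=\Big(1+\frac{12K}{\Lambda}\Big)\int f.$$

If $\mathcal F$ is empty, then $K=1$. Otherwise, the Cauchy–Schwarz inequality $(\int f)^2\le|\{f>0\}|\int f^2$ yields
$$K-1\le8\Big(1+\frac{12K}{256}\Big)=8+\frac{3K}{8}.$$
Thus $K\le72/5<15$, and (10) with $Y=Z$ completes the proof. ∎

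## B Computation of the Rank

Let $\mathcal M$ be finite, and delete the types with $c<p$. If none remains, the rank is $1$. Otherwise, let $f_k(v)$ be the least production cost of the first leaf of a tower of height $k$ with root $v$. Let $f_k(v)=\infty$ if there is no such tower.

We have $f_0(v)=p(v)$. By Definition 2.2, $f_{k+1}(v)$ is the minimum of $f_k(u_1)$ over all sequences $u_1,\dots,u_n$ such that
$$c(u_i)\le\frac{c(v)}2\ \ (i\le n),\qquad p(u_i)\ge2f_k(u_{i+1})\ \ (i<n),\qquad p(u_n)\ge2p(v),\qquad\sum_ic(u_i)\ge2c(v).$$

For fixed $v$ and $u_1$, the existence of such a sequence is a heaviest path problem. Its directed graph is acyclic, because production costs decrease along the edges. The rank is the least $k$ for which $f_k$ is identically $\infty$. Since the rank is at most $|\mathcal M|$, polynomially many additions and comparisons suffice.
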